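# Local Prediction-Powered Inference That Is Never Worse: Finite-Sample Safety Together with Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Local prediction-powered inference uses unlabeled data and a predictor to stabilize the local linear estimate of a function value or a partial derivative. Existing guarantees are asymptotic or need a good predictor. For the sample mean this is unavoidable, since every nontrivial unbiased correction increases the variance under some distribution. We prove that regression is different. For bounded responses and at least one covariate, we construct an estimator with exactly the bias of local linear regression and no larger variance, for every sample size, distribution and predictor. At a fixed bandwidth it also attains the semi-supervised efficiency bound. With no assumption on the responses, a safe strict improvement exists if and only if there are at least two covariates, but efficiency can then be impossible. Ordinary least squares is a special case. The main tool is a deterministic James–Stein inequality for leave-one-out residuals.

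## 1 Introduction

Many applications need the regression function $m(x)=\mathbb E[Y\mid X=x]$, or its gradient, at one point $x_0\in\mathbb R^p$. Local linear regression supplies both, but it is unstable when few labeled points lie near $x_0$. Gu and Xia [1] proposed to stabilize it with prediction-powered inference (PPI) [2]. Their aim was a smaller variance with no additional error. They regarded the lack of a criterion for trusting the predictor $F$ as the main gap in PPI.

This gap affects their own estimator, which differs from the conventional one by a function of the covariates alone. If $m$ is affine, the conventional estimator is conditionally unbiased, so the correction can only add variance, however small $F-m$ is. (The variance comparison in [1, Theorem 3] replaces a random Gram matrix by its expectation. We do not use it.) Tuning the correction on the labels repairs this asymptotically [3], but the tuning error causes harm in finite samples [4].

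We ask whether that aim can be met exactly. *Can unlabeled data and an untrusted predictor be used with no change of bias and no increase of variance, whatever the distribution and the sample size? If so, how much efficiency is lost?* The table gives the answers.

| | Sample mean | One covariate | Two or more covariates |
|---|---|---|---|
| Bounded responses | no improvement | safe and efficient | safe and efficient |
| Arbitrary responses | no improvement | no improvement | safe and strictly better, but not efficient in general |

The weights of a regression estimator fluctuate with the choice of labeled points, while those of a sample mean do not. We use this fluctuation to obtain a small variance reduction that is guaranteed on every data set. That reduction then pays for the rare event in which a useless predictor passes a validation test.

Section 2 reviews earlier work. Section 3 gives the estimators and theorems, Section 4 two examples, and Section 5 the conclusions. Proofs are in the Appendix.

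## 2 Related Works

### 2.1 Local Linear Regression and Shrinkage

Fan [5] and Lu [6] give the conditional bias and variance of local linear regression. Its unconditional variance may be infinite [7], so our comparisons are also made conditionally on the pooled data.

Our construction descends from James and Stein [8]. Baranchik [9] improved least squares prediction under Gaussian designs. Brown [10] discovered that knowledge of the covariate distribution can make the estimate of a single coefficient inadmissible. Spiess [11] obtained an unbiased improvement for a treatment effect with at least three Gaussian controls. The last two are the closest precedents, and both assume a correct linear model with homoscedastic Gaussian errors. Our safety statements assume no model.

In that generality the classical results point the other way: the sample mean and the ratio estimator of a finite population are admissible [12]. Leave-one-out arguments for distribution-free regression go back at least to Forster and Warmuth [13].

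### 2.2 Prediction-Powered Inference

The efficiency bound for partially labeled data, and the control variates that attain it, come from missing-data theory [14]. They were developed for least squares in [15, 16], and PPI++ [3] uses the same principle. Sui et al. [17] treat conditional targets. The statements in [3, 15, 16] that an estimator is never worse are asymptotic.

Mani et al. [4] computed when PPI++ loses to the sample mean in finite samples. Chen, Bai and Zhu [18] obtained finite-sample gains over uncalibrated estimators for particular designs and nearly exact predictions. We know of no earlier efficient semi-supervised estimator that dominates least squares in finite samples over a nonparametric class.

## 3 Theory

### 3.1 Preliminaries

The data form an array $(Z_i,Y_i)_{i\le n+N}$, and $Y_i$ is observed only for $i\le n$. The Euclidean vector $Z_i$ contains the covariates $X_i\in\mathbb R^p$ and anything else available without labeling, such as a prediction $F_i$.

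Fix a point $x_0$, a bandwidth $h$ and a measurable kernel $0\le K\le1$. Put $d=p+1$ and
$$K_i=K\Big(\frac{X_i-x_0}{h}\Big),\qquad \xi_i=\sqrt{K_i}\,(1,\,X_i-x_0)\in\mathbb R^d,\qquad y_i=\sqrt{K_i}\,Y_i .$$
For an index set $A$ and a fixed unit vector $v$, let
$$H_A=\sum_{i\in A}\xi_i\xi_i^T,\qquad \hat\beta_A=H_A^{-1}\sum_{i\in A}\xi_iy_i,\qquad \hat\theta_A=v^T\hat\beta_A,$$
with $\hat\theta_A=0$ if $H_A$ is singular. The conventional estimator is $\hat\theta^{\rm con}=\hat\theta_{[n]}$, where $[n]=\{1,\dots,n\}$. Coordinate vectors $v$ give the estimates of $m(x_0)$ and its partial derivatives. The choice $K\equiv1$ gives ordinary least squares.

Let $\mathbb E_*$ and $\mathbb P_*$ refer to a uniformly random permutation of a fixed array. An estimator $\tilde\theta=\hat\theta^{\rm con}-\Gamma$ is **safe** on that array if
$$\mathbb E_*\Gamma=0\qquad\text{and}\qquad \operatorname{gain}(\Gamma):=\mathbb E_*\big[2\hat\theta^{\rm con}\Gamma-\Gamma^2\big]\ge0 .$$
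The gain is then the reduction in variance. It is concave in $\Gamma$.

If the data are i.i.d., or merely exchangeable, and $\tilde\theta$ is safe on almost every array, then
$$\mathbb E(\tilde\theta-t)^2\le \mathbb E(\hat\theta^{\rm con}-t)^2\qquad\text{for every target }t .$$
When $\hat\theta^{\rm con}$ has finite variance, the two biases are equal and the variances differ by $\mathbb E\operatorname{gain}(\Gamma)$.

The following assumption is used only for strict improvement and efficiency. Safety never needs it.

**Assumption 1.** The data are i.i.d., $X$ has a density, $\xi$ is bounded and not almost surely zero, and $y$ is not almost surely a linear function of $\xi$.

Under this assumption $\Sigma=\mathbb E\xi\xi^T$ is invertible. Compactly supported and Gaussian kernels make $\xi$ bounded automatically.

### 3.2 Leave-One-Out Errors of the Conventional Estimator

Let $U$ be an index set with $H_U\succ0$. For $k\in U$ write
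$$u_k=H_U^{-1/2}\xi_k,\quad \ell_k=|u_k|^2,\quad \hat u_k=\frac{u_k}{|u_k|},\quad b=\sum_k u_ky_k,\quad r_k=y_k-u_k^Tb,\quad S=\sum_k\ell_kr_k^2 .$$
Indices with $u_k=0$ are omitted from sums. The number $t_k=r_k/(1-\ell_k)$ is the error in predicting $y_k$ from $U\setminus\{k\}$.

The design has *gap* $\gamma>0$ if
$$\sum_k\ell_k(\hat u_k^TQ\hat u_k)^2\le(1-\gamma)\|Q\|_F^2\quad\text{for all symmetric }Q\text{ with }\operatorname{tr}Q=0. \tag{1}$$
The left side is at most $\sum_k|Qu_k|^2=\|Q\|_F^2$, with equality only if every $u_k$ is an eigenvector of $Q$. So there is a positive gap unless the regression splits into separate regressions.

**Theorem 1.** *For $d\ge2$ and $\gamma>0$ there are $\epsilon,c>0$, depending only on $(d,\gamma)$, with the following property. Suppose the design has gap $\gamma$ and $\max_k\ell_k\le\epsilon^4$. Fix $a>0$. There are explicit functions $g_k$ of $y$, with $g_k$ not depending on $y_k$, such that*
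$$G:=\sum_k t_kg_k\ \ge\ \frac{c\,S^2}{a+|b|^2+S}\qquad\text{and}\qquad g_k^2\le\ell_kG\quad\text{for all }k. \tag{2}$$
*This holds for every $y$ if $d\ge3$, and for every $y$ with $|b|^2\le a/100$ if $d=2$.*

No randomness is involved. Since $\sum_k\ell_k=d$, the theorem gives $\sum_k(t_k-g_k/d)^2\le\sum_kt_k^2-G/d$. Thus for $d\ge3$ one rule improves the leave-one-out error of least squares at every response vector with $S>0$.

### 3.3 A Safe Local Estimator

Assume $N\ge d+2$ and consider the first $n+d+2$ positions. Split them into a set $U$ of size $n-1$ and its complement $U^c$ of size $d+3$. Call $U$ *regular* if Theorem 1 applies to it with $\gamma=1/j$ for some positive integer $j$. We then use the least such $j$, take $a=100n$, and write $G_U,c_U$ for $G,c$.

Let $U$ be regular, $k\in U$ and $T=U\setminus\{k\}$. For each pair $J\subset U^c\cup\{k\}$, the normal equations give
$$\hat\theta_{T\cup J}=\hat\theta_T+\sum_{j\in J}\omega_{J,j}\,(y_j-\xi_j^T\hat\beta_T),\qquad \omega_{J,j}=v^TH_{T\cup J}^{-1}\xi_j .$$
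Consider the linear system
$$\sum_J\lambda_{k,J}=0,\qquad \sum_{J\ni j}\lambda_{k,J}\,\omega_{J,j}=\mathbf 1\{j=k\}\quad (j\in U^c\cup\{k\}). \tag{3}$$
It involves only covariates, and any solution satisfies $\sum_J\lambda_{k,J}\hat\theta_{T\cup J}=t_k$.

Call $U$ *usable* if it is regular and (3) is solvable for every $k\in U$ with $\xi_k\neq0$. Take the solutions of least Euclidean norm. For each set $A$ of $n$ of these positions, define
$$L_U=1+\Big(\sum_{k,J}\sqrt{\ell_k}\,|\lambda_{k,J}|\Big)^2,\qquad \Gamma_U(A)=\frac1{L_U}\sum_{(k,J):\,(U\setminus\{k\})\cup J=A}\lambda_{k,J}\,g_k .$$
This uses only the labels in $A$. If $U$ is not usable, set $\Gamma_U=0$ and $G_U/L_U=0$. Let $\Gamma^{\rm S}$ be the average of $\Gamma_U([n])$ over all $U$, and put $\hat\theta^{\rm S}=\hat\theta^{\rm con}-\Gamma^{\rm S}$.

**Theorem 2.** *Let $N\ge p+3$.*

1. *If $p\ge2$, then $\hat\theta^{\rm S}$ is safe on every array, for every $n$. If $p=1$, it is safe on every array with $|Y_i|\le1$. In both cases*
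$$\operatorname{gain}(\Gamma^{\rm S})\ \ge\ \binom{n+d+2}{n}^{-1}\,\mathbb E_*\big[G_{[n-1]}/L_{[n-1]}\big]. \tag{4}$$
2. *In either case, under Assumption 1, $\mathbb E\operatorname{gain}(\Gamma^{\rm S})>0$ for all large $n$.*

With two or more covariates, $p+3$ unlabeled points therefore make the conventional estimator inadmissible for large $n$. No condition on the noise or the regression function is needed for domination.

### 3.4 A Safe and Efficient Prediction-Powered Estimator

Now let $|Y_i|\le1$ and $N\ge n$. Put
$$\beta=\Sigma^{-1}\mathbb E\xi y,\qquad \theta_h=v^T\beta,\qquad \varphi=v^T\Sigma^{-1}\xi\,(y-\xi^T\beta).$$
Under Assumption 1, $\sqrt n(\hat\theta^{\rm con}-\theta_h)$ has asymptotic variance $\operatorname{Var}\varphi$. If $\pi_n=N/(n+N)\to\pi$, the efficiency bound [14, 15] is
$$V_*=\operatorname{Var}\varphi-\pi\operatorname{Var}\big(\mathbb E[\varphi\mid Z]\big).$$

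Split $[n]$ into consecutive blocks $A_1,A_2,A_3$ with $|A_1|=|A_2|=\lceil\sqrt n\rceil$. Let $\Omega=[n+N]$, $\Omega'=\Omega\setminus(A_1\cup A_2)$ and $\Lambda=\log n$. From $A_1$ and any pretrained predictor, learn a function $\hat\psi$ with $|\hat\psi|\le\Lambda$, and put $\psi_i=\hat\psi(Z_i)$.

Let $\bar\Sigma=H_\Omega/|\Omega|$, $\bar r_i=y_i-\xi_i^T\hat\beta_\Omega$ and $\bar\varphi_i=v^T\bar\Sigma^{-1}\xi_i\bar r_i$. With subscripts denoting empirical moments, the usefulness of $\hat\psi$ is measured by
$$\bar R=2\operatorname{cov}_\Omega(\bar\varphi,\psi)-\operatorname{var}_\Omega(\psi).$$
This depends on unobserved labels. However, $\operatorname{cov}_\Omega(\bar\varphi,\psi)=\operatorname{mean}_\Omega(wy)$, where $w$ is the residual from regressing $v^T\bar\Sigma^{-1}\xi_i(\psi_i-\operatorname{mean}_\Omega\psi)$ on $\xi_i$ over $\Omega$. Since $w$ is observed, we can estimate $\bar R$ by
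$$\hat R=2\operatorname{mean}_{A_2}(wy)-\operatorname{var}_\Omega(\psi).$$

Call $U$ *good* if it is usable and $c_U/\{L_U(\operatorname{tr}H_U)^2\}\ge n^{-10}$. This is a condition on covariates only. Let $\chi$ indicate that the following four observable conditions hold.

- **(C1)** $\max_\Omega|\xi_i|\le\Lambda$, $\bar\Sigma\succeq I/\Lambda$ and $H_{A_1}\succeq I$.
- **(C2)** $\min_{\beta'}\sum_{i\in A_1}|\xi_i|^2(y_i-\xi_i^T\beta')^2\ge1$.
- **(C3)** When the positions outside $A_1$ are permuted at random, $[n-1]$ is good with probability at least $1/n$.
- **(C4)** $\hat R\ge1/\Lambda$.

For $n\ge n_0$, where $n_0$ depends only on $p$, define
$$\Gamma^{\rm E}=\frac{\chi}{n}\sum_{i\in A_3}\big(\psi_i-\operatorname{mean}_{\Omega'}\psi\big),\qquad \hat\theta^{\rm SE}=\hat\theta^{\rm con}-n^{-2}\Gamma^{\rm S}-(1-n^{-2})\Gamma^{\rm E}.$$
For $n<n_0$, set $\hat\theta^{\rm SE}=\hat\theta^{\rm con}$.

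**Theorem 3.** *Let $p\ge1$ and $N\ge n$.*

1. *For every $n$ and every learning rule, $\hat\theta^{\rm SE}$ is safe on every array with $|Y_i|\le1$.*
2. *Suppose Assumption 1 holds, $|Y|\le1$ and $\pi_n\to\pi$. Suppose $\|\hat\psi-\psi\|_{L_2}\to0$ in probability, where $\psi$ is constant or $R(\psi):=2\operatorname{Cov}(\varphi,\psi)-\operatorname{Var}\psi>0$. Then, with $\psi_0=\psi-\mathbb E\psi$,*
$$\hat\theta^{\rm con}-\hat\theta^{\rm SE}=\frac{\pi_n}{n}\sum_{i\le n}\psi_0(Z_i)-\frac{1-\pi_n}{n}\sum_{i>n}\psi_0(Z_i)+o_P(n^{-1/2}), \tag{5}$$
*and $\sqrt n(\hat\theta^{\rm SE}-\theta_h)\to_d N\big(0,\operatorname{Var}\varphi-\pi R(\psi)\big)$.*
3. *A single learning rule gives the limiting variance $V_*$ at every distribution that satisfies Assumption 1 and $|Y|\le1$.*

No criterion for a good predictor is therefore needed in advance. A correction helps asymptotically when $R(\psi)>0$, and the estimator detects this without ever increasing the variance.

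### 3.5 Limits of Safe Improvement

**Theorem 4.**

1. *An estimator that is unbiased for $\mathbb EY$, and has variance at most that of the labeled sample mean, under every distribution with $|Y|\le1$, equals the sample mean on all such data.*
2. *Let $p=1$. Suppose an estimator is safe on every array and equals $\hat\theta^{\rm con}$ when $H_{[n]}$ is singular. Then, for all covariates and Lebesgue-almost all labels, it equals $\hat\theta^{\rm con}$.*
3. *Let $p\ge1$, $K\equiv1$, $N=n$, and let $v$ select the intercept. There is a distribution satisfying Assumption 1 and $|Y|\le1$ at which no sequence of estimators that are safe on every array has the efficient expansion (5), with $\psi=\mathbb E[\varphi\mid Z]$.*

Part 1 holds for every $n$, so the uniform threshold $n_0$ of Theorem 3 has no counterpart for the mean. Part 2 shows that the dimension in Theorem 2 is sharp. Part 3 shows that Theorem 3 needs some restriction on the responses.

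## 4 Examples

These examples are analytic. No numerical experiments were run.

**Binary labels.** Let $Y$ be a fair sign, let $F=Y$ with probability $(1+\rho)/2$ and $F=-Y$ otherwise, and let $X$ be independent of both. Take $Z=(X,F)$. Then $\mathbb E[Y\mid Z]=\rho F$, and Theorem 3 multiplies the asymptotic variance by $1-\pi\rho^2$. For a predictor that is 90% accurate and $N\gg n$, this is a 64% reduction. For a coin flip, nothing is lost at any $n$.

**Gaussian noise.** In the model $Y=m(X)+\varepsilon$ of [1], the responses are unbounded. For $p\ge2$, Theorem 2 still applies at every bandwidth and to every $m$, including the affine functions for which the original correction is harmful.

## 5 Conclusions

Finite-sample domination of local linear regression and of least squares is possible without a model. For bounded responses it costs nothing in first-order efficiency. Without that restriction, it exists exactly when there are at least three coefficients.

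These results establish what is possible rather than a practical algorithm. The constant in Theorem 1 is very small, and $n_0$ is very large. Open problems include:

- constructions that help at moderate sample sizes;
- efficiency with a shrinking bandwidth, or under moment conditions in place of boundedness;
- domination of the whole covariance matrix, since we treat one linear functional at a time.

## References

[1] Y. Gu and D. Xia. Local prediction-powered inference. arXiv:2409.18321, 2024.

[2] A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic. Prediction-powered inference. *Science* 382, 2023.

[3] A. N. Angelopoulos, J. C. Duchi and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.

[4] P. Mani, P. Xu, Z. Lipton and M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.

[5] J. Fan. Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* 21, 1993.

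[6] Z.-Q. Lu. Multivariate locally weighted polynomial fitting and partial derivative estimation. *J. Multivariate Anal.* 59, 1996.

[7] B. Seifert and T. Gasser. Finite-sample variance of local polynomials: Analysis and solutions. *JASA* 91, 1996.

[8] W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*, 1961.

[9] A. J. Baranchik. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* 1, 1973.

[10] L. D. Brown. An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18, 1990.

[11] J. Spiess. Unbiased shrinkage estimation. arXiv:1708.06436, 2017.

[12] V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations II–IV. *Ann. Math. Statist.* 36–37, 1965–66.

[13] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 2002.

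[14] J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA* 89, 1994.

[15] A. Chakrabortty and T. Cai. Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.* 46, 2018.

[16] D. Azriel, L. D. Brown, M. Sklar, R. Berk, A. Buja and L. Zhao. Semi-supervised linear regression. *JASA* 117, 2022.

[17] Y. Sui, J. Zhou, H. Zhou and X. Dai. Prediction-powered conditional inference. arXiv:2603.05575, 2026.

[18] S. Chen, Y. Bai and H. Zhu. Covariance-calibrated prediction-powered inference. arXiv:2610.21837, 2026.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[20] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

[21] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 1971.

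[22] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.

## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

Set $g_k=0$ when $u_k=0$, and discard those indices. The number $\epsilon\le1/10$ is chosen at the end. Constants in $O(\cdot)$ depend only on $d$, and tensors carry the Euclidean norm.

Put $z_k=r_ku_k$ and $\tau_k=u_k\otimes\hat u_k\otimes\hat u_k$, and define
$$\mathbf C=\sum_kz_kz_k^T,\quad \mathbf M=SI-\mathbf C,\quad V=\sum_k|z_k|z_k,\quad W=\sum_kr_k\tau_k,\quad D=a+|b|^2+S/\epsilon^2 .$$
For symmetric $Q$, let
$$W[Q]=\sum_kz_k\,\hat u_k^TQ\hat u_k,\qquad \mathcal T(Q)=\sum_ku_ku_k^T\,\hat u_k^TQ\hat u_k .$$
Note that $\sum_kz_k=0$, $\operatorname{tr}\mathbf C=S$, $\|\mathbf M\|_{\rm op}\le S$, $|V|\le S$ and $S\le\epsilon^2D$. If $S=0$, all the corrections below vanish. Assume $S>0$.

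**Step 1: removing one response.** Fix $k$ and put $\zeta=|z_k|\le\sqrt S$. A prime denotes evaluation after $y_k$ is replaced by its leave-one-out prediction $y_k-t_k$. Primed quantities do not depend on $y_k$.

We have $b-b'=z_k/(1-\ell_k)$, so
$$\Delta:=|b|^2-|b'|^2=2z_k^Tb+O(\zeta^2+\epsilon^4\zeta\sqrt D)=O(\zeta\sqrt D). \tag{6}$$
Also $r_k'=0$, and $r'_l=r_l+t_ku_k^Tu_l$ for $l\ne k$. Hence
$$\sum_{l\ne k}|z_l'-z_l|^2\le\epsilon^4t_k^2\ell_k\le4\epsilon^4\zeta^2 .$$
This gives $\sqrt{S'}\le(1+2\epsilon^2)\sqrt S$ and $|\sqrt S-\sqrt{S'}|\le2\zeta$. By Cauchy–Schwarz it also gives
$$(S-S',\ \mathbf C-\mathbf C',\ V-V')=(\zeta^2,\ z_kz_k^T,\ \zeta z_k)+O(\epsilon^2\zeta\sqrt S). \tag{7}$$
Since $D\le2(a+|b'|^2)+9S/\epsilon^2$ and $S'\le2S$,
$$S'/D'\le9S/D. \tag{8}$$
For $P\in\{S,\mathbf C,\mathbf M,V\}$, equations (6)–(8) imply
$$\frac{P'}{D'}-\frac PD=\frac{P'-P}{D}+\frac{P'}{D'}\cdot\frac{\Delta+(S-S')/\epsilon^2}{D}=O\Big(\frac{\zeta^2+\epsilon\zeta\sqrt S}{D}\Big). \tag{9}$$
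Finally, using $\|\mathcal T(Q)\|_{\rm op}\le\|Q\|_{\rm op}$,
$$(W-W')[Q]=t_k\{u_k\,\hat u_k^TQ\hat u_k-\mathcal T(Q)u_k\},\qquad |W-W'|=O(\zeta). \tag{10}$$

**Step 2: an exact identity.** We construct vectors $\mu_k$, not depending on $y_k$, such that
$$\sum_kr_k\mu_k=0,\qquad \mu_k=\mathbf M'u_k+O(\epsilon^4S'|u_k|). \tag{11}$$
Put $p_{kl}=u_k^Tu_l/(1-\ell_k)$. We seek $\mu_k=\sum_{l\ne k}\alpha_{kl}(r_l+p_{kl}r_k)^2$ with $\alpha_{kl}\in\mathbb R^d$. The squared term is $(r_l')^2$. Let $\alpha$ solve
$$\alpha_{kl}=(\ell_lI-u_lu_l^T)u_k+\frac{u_l^Tu_k}{\ell_l}\,s_l-2p_{lk}\alpha_{lk},\qquad s_l:=\sum_{j\ne l}p_{lj}^2\alpha_{lj}.$$
Use the norm $\|\alpha\|=\max_{k\neq l}|\alpha_{kl}|/(|u_k|\ell_l)$. The first term on the right has norm at most 1. The other two have norm $O(\epsilon^4)\|\alpha\|$, because $\sum_jp_{lj}^2\le2\ell_l$ and $|p_{lk}|\le2|u_k||u_l|$. So the solution exists, is unique, and lies within $O(\epsilon^4)$ of the first term. This proves the second part of (11).

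Put $\mathbf B_l=\ell_lI-u_lu_l^T+s_lu_l^T/\ell_l$. Then $\mathbf B_lu_l=s_l$, and $\mathbf B_lu_k=\alpha_{kl}+2p_{lk}\alpha_{lk}$ for $k\ne l$. Expanding the squares,
$$\sum_kr_k\mu_k=\sum_lr_l^2\Big\{\sum_{k\ne l}(\alpha_{kl}+2p_{lk}\alpha_{lk})r_k+s_lr_l\Big\}=\sum_lr_l^2\,\mathbf B_l\sum_kz_k=0 .$$

**Step 3: four corrections.** Define
$$f_k^{(1)}=-\frac{\mu_k^Tb'}{D'},\quad f_k^{(2)}=-\frac{u_k^TV'\sqrt{S'}}{\epsilon D'},\quad f_k^{(3)}=-\frac{u_k^TW'[\mathbf C']}{D'},\quad f_k^{(4)}=\frac{\langle\tau_k,W'\rangle S'}{D'},$$
and let $G_i=\sum_kr_kf_k^{(i)}$. The first is a James–Stein shrinkage. The others exploit outliers, unequal variances and lack of fit, in that order.

With $\mathbf C_0=\mathbf C-(S/d)I$, their gains are measured by
$$\mathsf E=\frac{S^2}{D},\qquad \mathsf P=\frac{\sqrt S\sum_k|z_k|^3}{D},\qquad \mathsf A=\frac{|\mathbf C_0|^2}{D},\qquad \mathsf L=\frac{|W|^2S}{D}.$$
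Call a $k$-th summand *negligible* if it is $O((\zeta^3\sqrt S+\epsilon\zeta^2S)/D)$. Such summands total $O(\mathsf P+\epsilon\mathsf E)$.

**Step 4: the first two corrections.** By (11),
$$G_1=\sum_kr_k\mu_k^T\Big(\frac bD-\frac{b'}{D'}\Big)=\sum_kr_k\mu_k^T\Big\{\frac{b-b'}{D}-\frac{b'(S-S')}{\epsilon^2DD'}-\frac{b'\Delta}{DD'}\Big\}.$$
We have $2|b'|\sqrt{S'}/\epsilon\le D'$. With (6)–(8), this shows that $S'$ times the braces is $O(\zeta S/(\epsilon D))$. Replacing $r_k\mu_k$ by $\mathbf M'z_k$ is therefore negligible.

Up to negligible terms, the first part of the summand is $z_k^T\mathbf Mz_k/D$. The second is at least $-\zeta\sqrt{S'}|S-S'|/(2\epsilon D)$, which equals $-\zeta^3\sqrt S/(2\epsilon D)$ up to a negligible term. Thus
$$G_1\ge\frac{\operatorname{tr}(\mathbf{CM})}{D}-\frac{\mathsf P}{2\epsilon}-\sum_k\frac{z_k^T\mathbf M'b'\,\Delta}{DD'}-O(\mathsf P+\epsilon\mathsf E). \tag{12}$$

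Next put $\phi=\sqrt S/D$ and $B'=a+|b'|^2$. Since $\sum_kz_k=0$,
$$G_2=\frac1\epsilon\sum_k\big\{z_k^T(V-V')\phi+z_k^TV'(\phi-\phi')\big\},$$
where
$$\phi-\phi'=\frac{(\sqrt S-\sqrt{S'})(B'-\sqrt{SS'}/\epsilon^2)}{DD'}-\frac{\sqrt{S'}\,\Delta}{DD'} .$$
By (7), the terms containing $V-V'$ contribute $\mathsf P/\epsilon+O(\epsilon\mathsf E)$. Moreover,
$$|V'|\,\big|B'-\sqrt{SS'}/\epsilon^2\big|\le D'\sqrt{S'}\max(\sqrt S,\sqrt{S'}),\qquad \sqrt{S'}\,|\sqrt S-\sqrt{S'}|\le(\tfrac12+\epsilon^2)|S-S'| .$$
So the first fraction in $\phi-\phi'$ costs at most $\mathsf P/(2\epsilon)+O(\epsilon\mathsf E)$, and
$$G_2\ge\frac{\mathsf P}{2\epsilon}-\sum_k\frac{z_k^TV'\sqrt{S'}\,\Delta}{\epsilon DD'}-O(\epsilon\mathsf E). \tag{13}$$

Let $\Phi=\mathbf Mb+1.1\,V\sqrt S/\epsilon$. Step 1 gives $|\Phi|/D=O(S/\sqrt D)$ and $|\Phi'/D'-\Phi/D|=O(\zeta\sqrt{S/D})$. By (6), the term $z_k^T\Phi'\Delta/(DD')$ therefore equals $2(z_k^T\Phi)(z_k^Tb)/D^2$ up to a negligible term. Adding (12) and $1.1$ times (13),
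$$G_1+1.1\,G_2\ge\frac1D\Big\{\operatorname{tr}(\mathbf{CM})-\frac{2\Phi^T\mathbf Cb}{D}\Big\}+\frac{\mathsf P}{20\epsilon}-O(\mathsf P+\epsilon\mathsf E).$$

Put $q_1=|b|/\sqrt D$ and $q_2=\sqrt S/(\epsilon\sqrt D)$, so that $q_1^2+q_2^2\le1$. Substitute $\mathbf C=(S/d)I+\mathbf C_0$ and use $|V|\le S$. The braces are at least
$$\frac{d-1}{d}\Big(1-\frac2dq_1^2-\frac{2.2}{d-1}q_1q_2\Big)S^2-O(S|\mathbf C_0|).$$
This is where the dimension matters.

- If $d\ge3$, the subtracted terms total at most $\frac23q_1^2+1.1q_1q_2\le\frac13+\sqrt{\frac19+0.55^2}<0.977$.
- If $d=2$ and $|b|^2\le a/100$, then $q_1\le0.1$, and they total at most $0.23$.

In both cases the coefficient of $S^2$ exceeds $1/70$. Young's inequality now gives
$$G_1+1.1\,G_2\ge\frac{\mathsf E}{100}+\frac{\mathsf P}{20\epsilon}-O(\mathsf A+\mathsf P+\epsilon\mathsf E). \tag{14}$$

**Step 5: the last two corrections.** Using $\sum_kz_k=0$ again,
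$$G_3=\sum_k\frac{z_k^T(W-W')[\mathbf C]}{D}+\sum_kz_k^TW'\Big[\frac{\mathbf C}{D}-\frac{\mathbf C'}{D'}\Big].$$
By (10), the first sum is $\langle\mathbf C,\mathbf C-\mathcal T\mathbf C\rangle/D+O(\epsilon^4\mathsf E)$. The operator $\mathcal T$ is self-adjoint and fixes $I$, so (1) bounds the main term below by $\gamma\mathsf A$.

By (9) and (10), the second sum is
$$O\Big((|W|+\sqrt S)\Big(\sum_k|z_k|^3+\epsilon S^{3/2}\Big)\Big/D\Big).$$
Since $\sum_k|z_k|^3\le S^{3/2}$,
$$G_3\ge\gamma\mathsf A-O\big(\sqrt{\mathsf{LP}}+\mathsf P+\epsilon\mathsf E+\epsilon\mathsf L\big). \tag{15}$$

Equations (8)–(10) give $|W'S'/D'-WS/D|=O(\zeta(S+|W|\sqrt S)/D)$. Hence
$$G_4\ge\mathsf L-O\big(\mathsf E+\sqrt{\mathsf{LE}}\big)\ge\tfrac12\mathsf L-O(\mathsf E). \tag{16}$$

**Step 6: combining the corrections.** Let $C_1$ bound the constants in (14)–(16). Put $\delta=1/(400C_1)$ and
$$f_k=f_k^{(1)}+1.1f_k^{(2)}+(C_1/\gamma)f_k^{(3)}+\delta f_k^{(4)} .$$
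The terms in $\mathsf A$ cancel. The term in $\sqrt{\mathsf{LP}}$ is at most $\delta\mathsf L/8+C_2\mathsf P$, where $C_2$ depends only on $(d,\gamma)$. For small $\epsilon$, the gain $\mathsf P/(20\epsilon)$ absorbs every loss proportional to $\mathsf P$, and
$$\sum_kr_kf_k\ge\frac{\mathsf E}{200}+\frac{\delta\mathsf L}{4}.$$

By (8), (10) and (11), $f_k^{(1)}$ and $f_k^{(2)}$ are $O(|u_k|S/\sqrt D)$. Likewise $f_k^{(3)}$ and $f_k^{(4)}$ are $O(|u_k|(|W|+\sqrt S)S/D)$. So $f_k^2\le C_3\ell_k(\mathsf E+\mathsf L)$, with $C_3=C_3(d,\gamma)$. Taking $g_k=c_0(1-\ell_k)f_k$ with $c_0=c_0(d,\gamma)$ small proves (2). ∎

### A.2 Proof of Theorem 2

**Safety.** Fix the first $n+d+2$ observations and a usable $U$. If $|Y_i|\le1$, then $|b|^2\le n=a/100$. So (2) holds in both cases of the theorem. Summing over all sets $A$ of size $n$ and using (2) and (3),
$$\sum_A\Gamma_U(A)=0,\qquad \sum_A\hat\theta_A\Gamma_U(A)=\frac{G_U}{L_U},\qquad \sum_A\Gamma_U(A)^2\le\Big(\sum_A|\Gamma_U(A)|\Big)^2\le\frac{G_U}{L_U}.$$
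For a uniformly random $A$, the correction $\Gamma_U(A)$ thus has mean zero and gain at least $\binom{n+d+2}{n}^{-1}G_U/L_U$.

The construction is invariant under relabeling. Average over $U$ using concavity, and then over the observations that occupy the first $n+d+2$ positions. This proves part 1.

Strictness, and later efficiency, need the following lemma.

**Lemma 1.** *Under Assumption 1, let $U=[n-1]$. There are events $F_n$ determined by $(\xi_i)_{i\in U}$, with $\mathbb P(F_n)\to1$, and sets $B_1,\dots,B_{d+3}$ with $\mathbb P(\xi\in B_j)>0$, such that the following holds for large $n$. If $F_n$ occurs and the $j$-th design vector of $U^c$ lies in $B_j$ for each $j$, then $U$ is good.*

*Proof.* Constants may now depend on the distribution. By a linear change of coordinates and a rescaling of $v$, assume $\Sigma=I$ and $|v|=1$.

*Regularity.* Since $X$ has a density, the nonzero values of $\xi$ avoid each proper subspace almost surely. So the population version of (1) has a positive gap, by compactness. Let $F_n$ be the event that $U$ has at least half this gap and $\|H_U/n-I\|\le n^{-1/4}$. The law of large numbers and Chebyshev's inequality give $\mathbb P(F_n)\to1$. On $F_n$ the leverages are $O(1/n)$. Hence $U$ is regular for large $n$, with $c_U$ bounded below.

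*Choice of the sets.* Let $\mathcal S$ be the part of the support of $\xi$ where $c:=v^T\xi\ne0$. On $\mathcal S$ write $\xi=c(v+w)$ with $w\perp v$. From $\mathbb E[c\xi]=v$ we get $\mathbb E[c^2w;\,c\neq0]=0$. So there are $\xi,\xi'\in\mathcal S$ with $w\ne0$ and $w^Tw'\le0$.

Take $(\xi_1,\xi_2,\xi_3,\xi_4)=(\xi,\xi,\xi',\xi')$ and put $\Xi_{ij}=\xi_i^T\xi_j\,(c_i/c_j+c_j/c_i)$. Then
$$\Theta:=\Xi_{12}+\Xi_{34}-\Xi_{13}-\Xi_{24}=2c^2|w|^2+2c'^2|w'|^2-2(c^2+c'^2)\,w^Tw'>0 .$$

Next choose $\xi_5,\dots,\xi_{d+3}\in\mathcal S$ so that $v$ and the vectors $c_j\xi_j-c_1\xi_1$ span $\mathbb R^d$. If this were impossible, $c\,\eta^T\xi$ would be constant on $\mathcal S$ for some nonzero $\eta\perp v$. Its mean is $\eta^Tv=0$, so $(v^T\xi)(\eta^T\xi)=0$ almost surely, a contradiction.

Let $B_j$ be a small neighborhood of $\xi_j$, and index $U^c$ by $1,\dots,d+3$. For $T=U\setminus\{k\}$, recompute $c_j$, $\Xi_{ij}$ and $\Theta$ with the actual vectors and the inner product $\langle\xi,\xi'\rangle=n\,\xi^TH_T^{-1}\xi'$. On $F_n$, for large $n$, the numbers $|c_j|$ and $\Theta$ stay bounded below, and the spanning property holds uniformly.

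*Solving (3).* Suppose that numbers $\kappa$ and $(e_j)_{j\in U^c\cup\{k\}}$ satisfy
$$\Big|\sum_{j\in J}\omega_{J,j}e_j-\kappa\Big|\le1\quad\text{for every pair }J. \tag{17}$$
For $j\in U^c$ put $s_j=c_j(1-\langle\xi_j,\xi_j\rangle/n)e_j$, and let $s=\max_j|s_j|$. Expanding $H_{T\cup J}^{-1}$ gives, for $J=\{i,j\}\subset U^c$,
$$s_i+s_j-\frac{\langle\xi_i,\xi_j\rangle}{n}\Big(\frac{c_i}{c_j}s_j+\frac{c_j}{c_i}s_i\Big)=n\kappa+O(n+s/n^2).$$
The three pairs of a triangle give $s_j=n\kappa/2+O(n+s/n)$, so $s=O(n|\kappa|+n)$. Substitute this into the term containing $\langle\xi_i,\xi_j\rangle$. The alternating sum over the pairs $12,34,13,24$ then gives $\kappa\Theta=O(n+|\kappa|/n)$. Hence $\kappa=O(n)$ and $s=O(n^2)$.

Now (17) with $J=\{k,j\}$ gives $\omega_{J,k}e_k=O(n)$. By the Sherman–Morrison formula,
$$\omega_{\{k,j\},k}=\frac{1+O(1/n)}{n}\Big\langle v-\frac{c_j\xi_j}{n+\langle\xi_j,\xi_j\rangle},\ \xi_k\Big\rangle .$$
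By the spanning property, one of these numbers has absolute value at least a constant times $|\xi_k|/n^2$. So (17) implies $e_k=O(n^3/|\xi_k|)$.

By duality, the linear form $e_k$ is a combination of the forms in (17), with coefficients $O(n^3/|\xi_k|)$. These coefficients solve (3). Since $\sqrt{\ell_k}=O(|\xi_k|/\sqrt n)$, we get $L_U=O(n^7)$. Also $\operatorname{tr}H_U=O(n)$, so $U$ is good for large $n$. ∎

**Strictness.** Since $y$ is not almost surely linear in $\xi$, we have $S>0$ on $[n-1]$ with probability tending to one. The vectors in $U^c$ are independent of those in $U$. By Lemma 1 and (2), the right side of (4) has positive expectation for large $n$. ∎

### A.3 Proof of Theorem 3

We use Hoeffding's inequality [19]. The mean of $k$ draws without replacement from numbers in $[-B,B]$ deviates from their mean by at least $t$ with probability at most $2e^{-kt^2/(2B^2)}$.

**Safety.** Fix an array with $|Y_i|\le1$. Every bound in this part holds for $n\ge n_0(p)$, uniformly over arrays and learning rules. Let $E$ be the event that (C1)–(C3) hold. It is determined by the observations placed in $A_1$. On $E$, the numbers $\bar r_i$, $\bar\varphi_i$ and $w_i$ are bounded by $\Lambda^{10}$.

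*The gain of $\Gamma^{\rm E}$.* Condition on the contents of $A_1$ and $A_2$, and suppose $\chi=1$. Then $A_3$ is a simple random sample from $\Omega'$, so $\Gamma^{\rm E}$ has mean zero. Write
$$\hat\theta^{\rm con}=\hat\theta_\Omega+\frac1n\sum_{i\le n}\bar\varphi_i+\rho,\qquad \rho=v^T\{(H_{[n]}/n)^{-1}-\bar\Sigma^{-1}\}\,\frac1n\sum_{i\le n}\xi_i\bar r_i .$$
Recall that $\sum_\Omega\xi_i\bar r_i=0$. Outside an event of conditional probability at most $e^{-n^{0.1}}$, both $H_{[n]}/n-\bar\Sigma$ and $n^{-1}\sum_{i\le n}\xi_i\bar r_i$ are $O(n^{-0.4})$. On that event $|\rho|\le n^2$, because $H_{[n]}\succeq H_{A_1}\succeq I$. Hence the conditional second moment of $\rho$ is at most $n^{-3/2}$.

Put
$$\nu=\frac{|A_3|\,N}{n^2(|\Omega'|-1)}\in\Big[\frac1{4n},\frac1n\Big].$$
By the covariance formula for simple random sampling, the conditional gain of $\Gamma^{\rm E}$ is
$$\nu\{2\operatorname{cov}_{\Omega'}(\bar\varphi,\psi)-\operatorname{var}_{\Omega'}\psi\}+O(\sqrt\nu\,\Lambda n^{-3/4})=\nu\{\bar R+O(n^{-1/5})\}.$$
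This is nonnegative if $\bar R\ge1/(2\Lambda)$, and it is always at least $-1$.

Now condition only on $A_1$, which determines $\bar R$. If $E$ holds and $\bar R<1/(2\Lambda)$, Hoeffding's inequality shows that (C4) has probability at most $e^{-n^{0.4}}$. Therefore
$$\operatorname{gain}(\Gamma^{\rm E})\ge-e^{-n^{0.4}}\,\mathbb P_*(E). \tag{18}$$

*The gain of $\Gamma^{\rm S}$.* Let $U=[n-1]\supset A_1$. Since $\ell_k\ge|\xi_k|^2/\operatorname{tr}H_U$, condition (C2) gives $S\ge1/\operatorname{tr}H_U$. Also $a+|b|^2+S\le102n$. So if $E$ holds and $U$ is good, then (2) gives $G_U/L_U\ge n^{-11}/102$. By (C3) and (4),
$$\operatorname{gain}(\Gamma^{\rm S})\ge n^{-d-15}\,\mathbb P_*(E). \tag{19}$$

Both corrections have mean zero. By concavity, (18) and (19), their combination has gain at least
$$\big(n^{-d-17}-e^{-n^{0.4}}\big)\,\mathbb P_*(E)\ge0 .$$
This proves part 1.

**Asymptotic distribution.** By (2), $G_U\le\sqrt{G_U}\sum_k|t_k|\sqrt{\ell_k}$, so $G_U\le4dn$. Since $\Gamma_U(A)^2\le G_U$, we have $n^{-2}\Gamma^{\rm S}=O(n^{-3/2})$.

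Conditions (C1) and (C2) hold with probability tending to one, by the law of large numbers. For (C3), condition on $A_1$ and on the unordered collection of the other observations. The conditional probability of $F_n$ tends to one in probability. The conditional probability that the vectors in $U^c$ lie in the sets $B_j$ tends to $\prod_j\mathbb P(\xi\in B_j)>0$. By Lemma 1, (C3) holds with probability tending to one.

The observations outside $A_1$ are independent of $\hat\psi$, and those in $A_1$ contribute $o_P(1)$ to $\bar R$. Also $\max_i|\bar\varphi_i-\varphi_i|\to0$ in probability. Hence $\bar R\to R(\psi)$ in probability, and Hoeffding's inequality gives $\hat R-\bar R\to0$. If $R(\psi)>0$, it follows that $\mathbb P(\chi=1)\to1$.

Apart from the factor $\chi$, the correction $\Gamma^{\rm E}$ is linear in $\hat\psi$. Replacing $\hat\psi$ by $\psi$ changes it by a term whose second moment, given $A_1$, is at most $\|\hat\psi-\psi\|_{L_2}^2/n$. Restoring the $O(\sqrt n)$ omitted observations changes it by $o_P(n^{-1/2})$. This proves (5). If $\psi$ is constant, the same bound proves (5) whatever $\chi$ is.

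Finally, $\hat\theta^{\rm con}-\theta_h=n^{-1}\sum_{i\le n}\varphi_i+o_P(n^{-1/2})$. The central limit theorem gives the limiting variance
$$\operatorname{Var}(\varphi-\pi\psi)+\pi(1-\pi)\operatorname{Var}\psi=\operatorname{Var}\varphi-\pi R(\psi).$$

**Efficiency.** Take
$$\psi=\mathbb E[\varphi\mid Z]=v^T\Sigma^{-1}\xi\,\big(\sqrt K\,\mathbb E[Y\mid Z]-\xi^T\beta\big),$$
for which $R(\psi)=\operatorname{Var}\psi$. By Stone's theorem [20], nearest-neighbor regression is $L_2$-consistent for $\mathbb E[Y\mid Z]$ under every distribution with $\mathbb EY^2<\infty$, provided the number of neighbors diverges and is a vanishing fraction of the sample. Fit it on $A_1$, estimate $\Sigma$ and $\beta$ on $A_1$, and truncate the resulting $\hat\psi$ at $\pm\Lambda$. Part 2 then gives the variance $V_*$. ∎

### A.4 Proof of Theorem 4

Write the estimator as the conventional one minus $\Gamma$.

**Part 1.** This is the classical exponential-family argument. Take a finitely supported distribution under which $Y$ and $Z$ are independent, and tilt the law of $Y$ by $e^{tY}$. Since $\Gamma$ has mean zero for every $t$, differentiation gives $\operatorname{Cov}(\Gamma,\sum_{i\le n}Y_i)=0$. The variance of the estimator therefore exceeds that of the sample mean by $\mathbb E\Gamma^2$, so $\Gamma=0$ almost surely. Every bounded array has positive probability under some such distribution.

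**Part 2.** We use Blyth's method, in the form developed in [21]. Permute fixed covariates at random. Given them, let $y_i=\xi_i^T\beta+\varepsilon_i$ when $K_i>0$, and $Y_i=\varepsilon_i$ otherwise. Here the $\varepsilon_i$ are independent standard normal variables and $\beta\in\mathbb R^2$.

The score of the observed data is $s=\sum_{i\le n}\xi_i\varepsilon_i$. Put $w=H_{[n]}^{-1}v$, with $w=0$ in the singular case. The vector $w$ takes finitely many values. In the nonsingular case $\hat\theta^{\rm con}-v^T\beta=w^Ts$, so safety gives
$$\mathbb E_\beta\Gamma^2\le2\,\mathbb E_\beta[\Gamma\,w^Ts].$$
In particular, $\mathbb E_\beta\Gamma^2$ is bounded in $\beta$.

Multiply by $\eta(\beta)^2$, where $\eta$ is Lipschitz with compact support, and integrate by parts in $\beta$. Writing $\mathcal I=\int\eta^2\,\mathbb E_\beta\Gamma^2\,d\beta$,
$$\mathcal I\le-4\int\eta\,\mathbb E_\beta[\Gamma\,w^T\nabla\eta]\,d\beta\le4\Big(\mathcal I\cdot\mathbb E|w|^2\int|\nabla\eta|^2\Big)^{1/2}.$$
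In the plane, a logarithmic cutoff equals 1 on any given disc and makes $\int|\nabla\eta|^2$ arbitrarily small. So $\mathbb E_\beta\Gamma^2=0$ for almost every $\beta$. The Gaussian density of the labels is positive everywhere, and the claim follows.

**Part 3.** Take $x_0=0$, and let $Z=X$ be uniform on $[-1,1]^p$. Let $Y=\mathbf 1_B(X)$, where $B$ is a centered ball of small probability $q$. Then $v^T\Sigma^{-1}\xi=1$, $\theta_h=q$ and $\varphi=\psi=\mathbf 1_B-q$.

This design satisfies the small-ball condition $\mathbb P(|\eta^T\xi|\le t|\eta|)\le Ct$ for all $\eta\ne0$. Under that condition, every fixed moment of $\|(H_{[n]}/n)^{-1}\|$ is bounded for large $n$ [22]. Consequently $\mathbb E\|(H_{[n]}/n)^{-1}-\Sigma^{-1}\|^4=O(n^{-2})$, and the same holds when one design point is replaced.

Suppose the estimators are safe on every array and satisfy (5). Safety gives $\mathbb E\Gamma^2\le4\,\mathbb E(\hat\theta^{\rm con}-q)^2=O(1/n)$. By uniform integrability and (5),
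$$\mathbb E\Big[\Gamma\sum_{i>n}\psi(X_i)\Big]\to-\frac{q(1-q)}2 .$$

Now alter the array at a uniformly random position $J$: draw $X_J$ uniformly from $B$, and set $Y_J=1-n\sqrt q$. The new law is exchangeable. If $J>n$, the altered response is not observed, so the last display gives
$$\mathbb E[\Gamma\mid J>n]=-\frac{1-q+o(1)}{2n}.$$
Safety forces $\mathbb E\Gamma=0$, so $\mathbb E[\Gamma\mid J\le n]$ is the negative of this.

Write $\hat\theta^{\rm con}=q-\sqrt q\,\mathbf 1\{J\le n\}+\rho$, where
$$\rho=\frac1n\sum_{i\le n}\psi(X_i)+v^T\{(H_{[n]}/n)^{-1}-\Sigma^{-1}\}\Big(\frac1n\sum_{i\le n}\xi_i\psi(X_i)-\sqrt q\,\mathbf 1\{J\le n\}\,\xi_J\Big).$$
Then $n\,\mathbb E\rho^2\le Cq+o(1)$, with $C$ independent of $q$. Using $2\rho\Gamma-\Gamma^2\le\rho^2$,
$$n\,\mathbb E\operatorname{gain}(\Gamma)\le-\tfrac12\sqrt q\,(1-q)+Cq+o(1).$$
This is negative for small $q$ and large $n$, which contradicts safety. ∎
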